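\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\R{\mathbb{R}}
\def\cP{\mathcal{P}}
\def\eps{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{definition}{\medskip\noindent{\it Definition. }}{ $\triangleleft$\medskip}
\newenvironment{remark}{\medskip\noindent{\it Remark. }}{ $\triangleleft$\medskip}
\newenvironment{proof}[1][Proof]{\medskip\noindent{\it #1.} }{\hfill$\Box$\medskip}

\begin{document}

\title{Robust Regulation of Minimum-Phase Nonlinear Systems by Binary Control at the Minimal Average Data Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the least average data rate in the quantized semi-global backstepping lemma. The plant belongs to a known $C^1$ family of minimum-phase systems with an unknown constant parameter. Only its output is measured, and there is no noise or delay. A time-varying controller with two input values makes the state converge to the origin from a given compact set, while only $o(t)$ pulses are transmitted up to time $t$. When the information in their timing is counted, the rate in bits is $1/\ln 2$ times the sum of the unstable eigenvalues of the linearization at the true parameter. No bounded control does better. For analytic plants the same rate is attained without timing information. The results extend to any relative degree.
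\end{abstract}

\section{Introduction}

The data rate needed to stabilize a known linear plant is determined by its unstable eigenvalues \cite{survey}. Much less is known when the plant is nonlinear, uncertain and partially measured. A basic result for this case is the quantized version, due to De Persis \cite{dp}, of the semi-global backstepping lemma of \cite{tp}. It shows that a finite logarithmic quantizer, or a ternary controller, steers an uncertain minimum-phase system of relative degree one from a given compact set into a given neighborhood of the origin. The average data rate is estimated from above. Except in a degenerate case, the estimates diverge as the neighborhood shrinks.

For nonlinear systems, the eigenvalue formula is obtained in \cite{nemm} and \cite{kawan} for local stabilization, with a known model, full state measurements and a controllable linearization. Upper and lower bounds for practical stabilization from compact sets are given in \cite{ch}, and an entropy characterization under partial observation in \cite{hn}. For uncertain linear plants and a restricted class of controllers, \cite{oi} shows that uncertainty can raise the required rate. Arbitrarily small rates are possible for feedforward systems \cite{dpff}, and for linear systems when the timing of the messages is free of charge \cite{kb,khoj}. Two-valued controllers for uncertain systems of any relative degree, which use derivatives of the output and do not optimize the rate, are studied in \cite{lt}.

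In this paper we find the exact rate for the systems of \cite{dp}, assuming that their equations are $C^1$ and that the unknown parameter $\mu$ is constant. Our main result, Proposition \ref{main}, strengthens the conclusion of \cite{dp} in three ways. The state converges to the origin, with two input values. The average data rate, as defined in \cite{dp}, is zero. Finally, if timing information is counted as well, the rate is
\[
H(\mu)=\frac1{\ln 2}\sum_i\max\{0,\operatorname{Re}\lambda_i(\mu)\},
\]
where the $\lambda_i(\mu)$ are the eigenvalues of the linearization. A bounded control needs this rate even when $\mu$ and the whole state are known. Thus uncertainty, partial measurement and the size of the initial set cost nothing in the long run. The linearization need not be stabilizable or detectable. For analytic systems we attain $H(\mu)$ with ordinary bit packets, sent at times which the receiver knows in advance.

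The controllers of \cite{dp} are much simpler than ours, which are time-varying, have unbounded memory, and use the equations of the family of plants. As in \cite{dp}, there is no noise or delay. We prove convergence, not Lyapunov stability, and our rates are long-run averages, not peak rates.

The main step is to show that a sampled relay with almost any choice of small threshold offsets produces a bit stream of entropy at most $H(\mu)$. It then remains to compress this stream without delay. Several ingredients are borrowed. Counting control signals is the idea of invariance entropy \cite{ck}. The covering argument and the volume argument for the lower bound adapt those of \cite{nemm,kawan}. Dither is combined with entropy coding for linear plants in \cite{sdo}, and the entropy created by discontinuities is studied in \cite{kr}. We also use mixture codes \cite{mf}, the halving algorithm \cite{little}, variable-to-fixed length coding \cite{tunstall}, and a finiteness argument familiar from analytic observability \cite{sussmann}.

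Section \ref{s2} contains the assumptions. The binary controller is designed in Section \ref{s3}, and its bandwidth is determined in Section \ref{s4}. Section \ref{s5} treats analytic systems. Higher relative degrees and an example are discussed in Section \ref{s6}.

\section{Preliminaries}\label{s2}

Following \cite{dp}, consider
\begin{equation}\label{sys}
\dot x=F(x,\mu)+G(x,\mu)\zeta,\qquad
\dot\zeta=q(x,\zeta,\mu)+b(x,\zeta,\mu)u ,
\end{equation}
where $p=(x,\zeta)\in\R^{n-1}\times\R$, $u\in\R$, and $\mu$ is an unknown constant in a compact set $\cP\subset\R^m$. The maps $F,G,q,b$ are $C^1$ in all their arguments, and $b\ge b_0>0$. We also write (\ref{sys}) as $\dot p=f(p,\mu)+g(p,\mu)u$. We assume the following property, in which $V'(x;\cdot)$ is the upper directional derivative.

\begin{definition}
The {\em Uniform Lyapunov Property} (ULP) holds if there are a locally Lipschitz positive definite function $V$ on an open neighborhood of $0\in\R^{n-1}$, a number $c\ge1$ for which $\Gamma=\{V\le c+1\}$ is compact, and a continuous positive definite function $\alpha$, such that $V'(x;F(x,\mu))\le-\alpha(x)$ on $\Gamma\times\cP$.
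\end{definition}

For $V\in C^1$ this is the hypothesis of \cite{tp,dp}. Since $V$ is locally Lipschitz, there is $\ell>0$ such that
\begin{equation}\label{diss}
V'\big(x;F(x,\nu)+G(x,\nu)\zeta\big)\le-\alpha(x)+\ell\big(|\zeta|+\dist(\nu,\cP)\big)
\end{equation}
for $x\in\Gamma$ and $\dist(\nu,\cP)\le1$. The set $K$ of initial states is any compact subset of $\{V<c+1\}\times\R$ with the origin in its interior, for instance the set $\Omega_{c^2+d^2+1}$ of \cite{dp}. Its projection on the $x$-space is $K_x$.

The measured output is $y=\zeta$. For use in Section \ref{s6}, we write Sections \ref{s4} and \ref{s5} so that only two facts about $y$ are needed: it is a coordinate of $p$, and a fixed rule gives $\zeta|_{[0,t]}$ from $y|_{[0,t]}$ for $t>0$.

By the ULP, the origin is a stable equilibrium of $\dot x=F(x,\mu)$. Hence $A_0(\mu)=\frac{\partial F}{\partial x}(0,\mu)$ has no eigenvalue with positive real part. The input $u^*(\mu)=-q(0,0,\mu)/b(0,0,\mu)$ makes $p=0$ an equilibrium of (\ref{sys}). Set
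\[
A(\mu)=\frac{\partial f}{\partial p}(0,\mu)+u^*(\mu)\frac{\partial g}{\partial p}(0,\mu),
\qquad
H(\mu)=\frac1{\ln2}\sum_{i=1}^n\max\{0,\operatorname{Re}\lambda_i(A(\mu))\}.
\]
The function $H$ is continuous. We write $\log$ for $\log_2$, and $C$ for constants which may change from line to line. We use the following bound \cite{vanloan}: if all the eigenvalues of an $N\times N$ matrix $X$ have real part at most $a$, then
\begin{equation}\label{exp}
\|e^{Xt}\|\le e^{at}\sum_{j<N}(2\|X\|t)^j/j!\,,\qquad t\ge0.
\end{equation}

A binary input is in general far from $u^*(\mu)$. Nevertheless, $A(\mu)$ governs the separation of solutions near the origin.

\begin{lemma}\label{lin}
Given $k,T,\vartheta>0$, there is $\gamma>0$ with the following property. Let $p,\hat p$ solve (\ref{sys}) with the same $\mu\in\cP$ and the same input $|u|\le k$, and let $e=p-\hat p$. If $|p|\le\gamma$ on $[0,T]$ and $|e(0)|\le2\gamma$, then
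$|e(T)-e^{A(\mu)T}e(0)|\le\vartheta|e(0)|$.
\end{lemma}

\begin{proof}
The constants below depend only on the system, $k$ and $T$. For small $\gamma$, Gronwall's lemma gives $|e|+|\dot e|\le C|e(0)|$ on $[0,T]$. Let $w(t)=\int_0^t(u-u^*)$. Since $\dot\zeta=b(0,0,\mu)\dot w+O(\gamma)$, we have $|w|\le C\gamma$. With $B=\frac{\partial g}{\partial p}(0,\mu)$, the mean value theorem gives $\dot e=(A+\dot wB+\Delta(t))e$, where $\sup\|\Delta\|\to0$ uniformly as $\gamma\to0$. Therefore
\[
e(T)-e^{AT}e(0)=\int_0^Te^{A(T-t)}\big(\dot w(t)B+\Delta(t)\big)e(t)\,dt .
\]
After integrating the term with $\dot w$ by parts, the right-hand side is bounded by $C(\gamma+\sup\|\Delta\|)|e(0)|$.
\end{proof}

\section{Regulation by binary control}\label{s3}

We first fix the control amplitude. Let $c_0=\max_{K_x}V$, $c'=(c+1-c_0)/4$, $Z=\max_K|\zeta|$ and $D=\Gamma\times[-Z-1,Z+1]$. Choose $\eta\in(0,1/2]$ and $k$ so that
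\[
2\ell\eta<\min_{c_0\le V\le c+1}\alpha,\qquad
v:=kb_0-\max_{D\times\cP}|q|\ge\max\{1,\ell(Z+2)^2/c'\}.
\]
Let $M=\max_{D\times\cP}(|f|+k|g|)$. Take $\eps_0>0$ with $(M+1)\eps_0\le\eta$ and $\ell(Z+2)\eps_0\le c'$, and put $t^*=\eps_0+(Z+1)/v$.

\begin{lemma}\label{relay}
{\rm(i)} Let $\zeta(\cdot)$ be continuous, with $|\zeta|\le Z+1$ up to time $t^*$ and $|\zeta|\le\eta$ afterwards. If $V(x(0))<c_0+c'$ and $\dist(\nu,\cP)<\eta$, the solution of $\dot x=F(x,\nu)+G(x,\nu)\zeta(t)$ satisfies $V(x(t))\le c_0+3c'$.

{\rm(ii)} Let $\eps(\cdot)$ be positive and nonincreasing, with $\eps(0)\le\eps_0$. Let $p$ solve (\ref{sys}) with $(p(0),\mu)\in K\times\cP$ and $u(t)\in\{\pm k\}$. Suppose that, as long as $p$ has not left $D$,
\begin{equation}\label{sign}
u(t)=-k\sgn\zeta(t)\quad\text{whenever } t\ge\eps_0 \text{ and } |\zeta(t)|\ge\eps(t).
\end{equation}
Then $p$ stays in $D$, $|\zeta(t)|\le\max\{|\zeta(0)|+M\eps_0,\eps_0\}$ for all $t$, and $|\zeta(t)|\le\eps_0$ for $t\ge t^*$. Moreover, for each $\gamma>0$ there are $\eps_\gamma,T_\gamma>0$, independent of the solution and of $\eps(\cdot)$, such that $\eps(t')\le\eps_\gamma$ implies $|p(t)|\le\gamma$ for $t\ge t'+T_\gamma$.
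\end{lemma}

\begin{proof}
(i) By (\ref{diss}), $V$ grows by at most $\ell(Z+2)t^*\le2c'$ on $[0,t^*]$. Afterwards it decreases whenever $V\ge c_0$.

(ii) While $p\in D$, $|\zeta|$ grows by at most $M\eps_0\le1/2$ on $[0,\eps_0]$. Later it decreases with speed at least $v$ whenever $|\zeta|\ge\eps(t)$. This gives both bounds on $\zeta$ up to the exit time from $D$. With (i), they confine $p$ to a compact subset of the interior of $D$, so there is no exit.

Given $\gamma$, choose $c_\gamma\in(0,c)$ such that $V\le c_\gamma$ implies $|x|\le\gamma/2$. Let $\alpha_\gamma=\min_{c_\gamma\le V\le c+1}\alpha$ and $\eps_\gamma=\min\{\gamma/2,\alpha_\gamma/(2\ell)\}$. For $t\ge t'+Z+2$ we have $|\zeta|\le\eps_\gamma$, and $V$ decreases with speed at least $\alpha_\gamma/2$ whenever $V\ge c_\gamma$. Take $T_\gamma=Z+2+2(c+1)/\alpha_\gamma$.
\end{proof}

We realize (\ref{sign}) by comparing $y$ with thresholds. Close to a threshold either answer is allowed.

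\begin{definition}
A {\em comparison loop} consists of instants $0=t_0<t_1<\cdots$ which include all the nonnegative integers, levels $a_i\in\R$, widths $\omega_i>0$, and a rule which gives the value $\pm k$ of $u$ on $[t_i,t_{i+1})$ as a function of letters $s_0,\dots,s_{i-1}\in\{\pm1\}$. For $t_i<t$, both $i$ and $1/\omega_i$ must be bounded by a polynomial in $t$.

Given {\em offsets} $d_i\in[-\omega_i,\omega_i]$, the letter $s_i$ is {\em admissible} if
\begin{equation}\label{adm}
s_i\big(y(t_i)-a_i-d_i\big)\ge-\kappa_i,\qquad\kappa_i=\omega_i/(i+1)^2 .
\end{equation}
A word is admissible for $(p_0,\mu)\in K\times\cP$ if all its letters are admissible along the solution from $p_0$ which it generates. It has {\em duration} $t$ if it consists of the letters with $t_i<t$.

The loop is {\em $\gamma$-accurate} if there is an integer $T_0$ such that, for all offsets and all $(p_0,\mu)\in K\times\cP$, every solution generated by admissible letters stays in $D$ and satisfies $|p(t)|\le\gamma$ for $t\ge T_0$. It is {\em convergent} if it is $\gamma$-accurate for every $\gamma>0$.
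\end{definition}

At each instant at least one letter is admissible, so admissible words can always be prolonged.

Let $N_j\le N_0+j$ be a nondecreasing sequence of positive integers. Obtain the $t_i$ by dividing each interval $[j,j+1)$ into $N_j$ equal parts, and set
\begin{equation}\label{loop}
a_i=0,\qquad\omega_i=t_{i+1}-t_i,\qquad u=-ks_{i-1}\ \text{ on }[t_i,t_{i+1}),\qquad s_{-1}=1 .
\end{equation}

\begin{proposition}\label{stab}
If $N_0\ge(2M+3)/\eps_0$ and $N_j\to\infty$, the loop (\ref{loop}) is convergent. For each $\gamma>0$, it is $\gamma$-accurate if $N_j$ is a sufficiently large constant.
\end{proposition}

\begin{proof}
Set $\eps(t)=(2M+3)\omega_{i-1}$ on $[t_i,t_{i+1})$, with $\omega_{-1}=\omega_0$. Let $i\ge1$, $t\in[t_i,t_{i+1})$ and $|\zeta(t)|\ge\eps(t)$. If $p$ has not left $D$, then $\zeta(t_{i-1})$ has the sign of $\zeta(t)$ and modulus at least $3\omega_{i-1}$. Hence (\ref{adm}) forces $s_{i-1}=\sgn\zeta(t)$. Since $t_1\le\eps_0$, Lemma \ref{relay} applies.
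\end{proof}

\section{The exact bandwidth}\label{s4}

A causal encoder observes $y$ and sends identical pulses to a causal decoder, which generates $u$. Both are deterministic, and neither knows $p_0$ or $\mu$. In \cite{dp}, each transmission is charged with the size of its alphabet. Our alphabet has one symbol, so the average data rate of a solution is
\[
R_{av}=\limsup_{t\to\infty}\frac1t\,\#\{\text{pulses in }[0,t)\}.
\]
This quantity ignores the information carried by timing. We therefore also count the number $\mathcal N(t,\cP')$ of different pulse trains on $[0,t)$ which occur for $(p_0,\mu)\in K\times\cP'$, where $\cP'\subset\cP$ is closed and nonempty. The {\em total rate} is
\[
R_{tot}(\cP')=\limsup_{t\to\infty}\frac1t\log\mathcal N(t,\cP').
\]

\begin{proposition}\label{main}
Under the assumptions of Section \ref{s2}, the following hold.

{\rm(a)} There are an encoder and a decoder, with $u(t)\in\{\pm k\}$, such that $p(t)\to0$ uniformly for $(p_0,\mu)\in K\times\cP$, and
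\[
R_{av}=0\ \text{ for every solution},\qquad
R_{tot}(\cP')=\max_{\cP'}H\ \text{ for every }\cP' .
\]
In particular, $R_{tot}(\{\mu\})=H(\mu)$ for every $\mu\in\cP$.

{\rm(b)} For any $\gamma,\eps>0$ there are an encoder and a decoder, with $u(t)\in\{\pm k\}$ and with pulses confined to a fixed discrete periodic set of instants, such that $|p(t)|\le\gamma$ after a time independent of $(p_0,\mu)\in K\times\cP$, $R_{av}\le\eps$ for every solution, and $R_{tot}(\cP')\le\max_{\cP'}H+\eps$ for every $\cP'$.
\end{proposition}

The proof rests on two lemmas. The first says that there are few admissible words, and the second that the encoder can forecast them.

Auxiliary solutions will be computed with the {\em model} obtained by multiplying $f$ and $g$ by a smooth compactly supported function equal to one near $D\times\cP$. For $|u|\le k$, its right-hand side has a global Lipschitz constant $L$ in the state and the parameter. Two solutions of the model with the same input and with parameters $\mu,\nu$ satisfy
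\begin{equation}\label{gron}
|p(t)-\hat p(t)|\le\big(|p(0)-\hat p(0)|+|\mu-\nu|\big)e^{Lt}.
\end{equation}

Fix a loop whose solutions stay in $D$, and its offsets. For each integer $t\ge1$, let $\delta_t=e^{-2\sqrt t}$ and let $\cP_t\subset\cP$ be a $\delta_t$-dense set with $e^{O(\sqrt t)}$ elements. For $\nu\in\cP_t$, let $W_t(\nu)$ be the set of words of duration $t$ which are admissible for some $(p_0,\mu)\in K\times\cP$ with $|\mu-\nu|\le\delta_t$. Let $Q_{t,\nu}$ be the law of a uniformly chosen word of $W_t(\nu)$ followed by fair coin tosses. Then
\begin{equation}\label{Q}
Q=\sum_{t\ge1}\sum_{\nu\in\cP_t}\frac{Q_{t,\nu}}{t(t+1)\,\#\cP_t}
\end{equation}
is a probability on infinite words. We write $Q(w)$ for the probability of beginning with $w$. ``Almost all offsets'' refers to independent $d_i$, uniformly distributed on $[-\omega_i,\omega_i]$.

\begin{lemma}\label{count}
For each $\eps>0$ there is $\gamma>0$ such that, for every $\gamma$-accurate loop and almost all offsets, the following holds for all large integers $t$. If a word $w$ of duration $t$ is admissible for some $(p_0,\mu)\in K\times\cP$, then
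\[
-\log Q(w)\le(H(\mu)+\eps)t .
\]
\end{lemma}

\begin{proof}
We prove the bound with $3\eps$ in place of $\eps$.

{\em Step 1: a covering.} The image of the unit ball under $e^{A(\nu)T}$ is an ellipsoid with semi-axes $\sigma_1\ge\dots\ge\sigma_n$. It is covered by $C\prod_i\max\{1,\sigma_i\}$ balls of radius $1/4$. Each product $\sigma_1\cdots\sigma_j$ is the norm of the $j$-th exterior power of $e^{A(\nu)T}$. This power equals $e^{XT}$, where $X$ depends linearly on $A(\nu)$ and its eigenvalues are the sums of $j$ eigenvalues of $A(\nu)$. By (\ref{exp}), the product is at most $2^{H(\nu)T}$ times a polynomial in $T$ which is independent of $\nu\in\cP$. We can thus fix an integer $T$ such that, for each $\nu\in\cP$, the set $Y(\nu)$ of centers of the balls has at most $2^{(H(\nu)+\eps)T}$ elements. Take $\gamma$ from Lemma \ref{lin} with $\vartheta=1/4$, so small that the solutions in that lemma stay in $D$.

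{\em Step 2: reference trajectories.} Let $t$ be large, $\nu\in\cP_t$ and $\rho=e^{-\sqrt t}$. A {\em label} consists of a point of a fixed $(\rho e^{-LT_0}/2)$-dense subset of $K$, and of one element of $Y(\nu)$ for each instant $T_0+jT<t$, $j\ge1$. The dense subset can be chosen so that there are at most $C\rho^{-n}2^{(H(\nu)+\eps)t}$ labels.

A label and a word define a reference trajectory $\hat p$. It starts from the chosen point and follows the model with parameter $\nu$ and with the input given by the word. At $T_0+jT$ it jumps by $\rho$ times the chosen element of $Y(\nu)$. Its output $\hat y_i$ at $t_i$ depends on the label and on $s_0,\dots,s_{i-1}$, but not on the offsets.

Let $w\in W_t(\nu)$, and let $p$ be a corresponding solution, with parameter $\mu$. We claim that, for some label, $e=p-\hat p$ satisfies $|e|\le\rho$ at $T_0$ and just after each jump. At $T_0$ this follows from (\ref{gron}), since $\delta_t=\rho^2$. Suppose it holds at one of these instants. By Lemma \ref{lin} and (\ref{gron}), the error just before the next jump differs from $e^{A(\nu)T}e$ by at most
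\[
\rho/4+\|e^{A(\mu)T}-e^{A(\nu)T}\|\rho+\delta_te^{LT}.
\]
For large $t$ this is at most $\rho/2$, uniformly in $\nu$ and $\mu$. The jump can be chosen to cancel $e^{A(\nu)T}e$ up to $\rho/4$, which proves the claim. By (\ref{gron}), $|e|\le C_1\rho$ on $[0,t)$, where $C_1$ depends only on $L,T,T_0$. Hence, for this label,
\begin{equation}\label{ref}
s_i(\hat y_i-a_i-d_i)\ge-\kappa_i-C_1\rho\qquad\text{for all }t_i<t .
\end{equation}

{\em Step 3: averaging over the offsets.} Fix a label. For a fixed word, the events in (\ref{ref}) are independent. Given $s_0,\dots,s_{i-1}$, the probabilities of the $i$-th event for $s_i=1$ and for $s_i=-1$ add up to
\[
1+\Pr\big(|\hat y_i-a_i-d_i|\le\kappa_i+C_1\rho\big)\le1+(i+1)^{-2}+C_1\rho/\omega_i .
\]
Sum over the letters, beginning with the last. The expected number of words satisfying (\ref{ref}) is at most
\[
\exp\Big(\frac{\pi^2}6+C_1\rho\sum_{t_i<t}\frac1{\omega_i}\Big)\le e^2
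\]
for large $t$, because the sum grows polynomially. Now sum over the labels and apply Markov's inequality. Outside an event of probability $e^{O(\sqrt t)}2^{-\eps t}$, we get
\[
\#W_t(\nu)\le2^{(H(\nu)+2\eps)t}\qquad\text{for all }\nu\in\cP_t .
\]
By the Borel--Cantelli lemma, almost surely this holds for all large $t$.

Finally, if $w$ is admissible for $(p_0,\mu)$, pick $\nu\in\cP_t$ within $\delta_t$ of $\mu$. By (\ref{Q}), $-\log Q(w)\le(H(\nu)+2\eps)t+O(\sqrt t)$. The uniform continuity of $H$ on $\cP$ gives the result.
\end{proof}

We now specify how the encoder chooses the letters. Divide time into {\em windows} $[j^2,(j+1)^2)$, $j\ge0$. A {\em hypothesis} is a point $\theta=(x_0,\nu)$ of a fixed ball which contains the unit neighborhood of $K_x\times\cP$. Let $x^\theta$ solve the $x$-equation of the model, with initial value $x_0$ and parameter $\nu$, driven by the measured $\zeta(\cdot)$.

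In the window starting at $\tau\ge1$, the hypothesis $\theta$ predicts outputs $y^\theta_i$ by integrating the whole model from $(x^\theta(\tau),\zeta(\tau))$, with parameter $\nu$ and the input given by the word. It votes for $+1$ if $y_i^\theta\ge a_i+d_i$, and for $-1$ otherwise. Let $\varphi_i$ be the majority vote, in the sense of Lebesgue measure, of the hypotheses not yet discarded, with ties resolved as $+1$. If $\varphi_i$ is admissible, set $s_i=\varphi_i$. Otherwise a {\em miss} occurs: set $s_i=-\varphi_i$, which is admissible, and discard for good the hypotheses that voted for $\varphi_i$. In the first window take $\varphi_i=1$ and discard nothing.

Once $s_i$ is fixed, the encoder can compute all the remaining letters of the window under the assumption that no further miss occurs. We call them its {\em forecast}.

\begin{lemma}\label{miss}
For each $\eps>0$ there is $\gamma>0$ such that, for every $\gamma$-accurate loop, at most $\eps t$ misses occur before time $t$, for all large $t$ and uniformly on $K\times\cP$.
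\end{lemma}

\begin{proof}
Let $\lambda>0$. By (\ref{exp}), $\|e^{A_0(\mu)s}\|\le C_\lambda e^{\lambda s}$ for all $\mu\in\cP$ and $s\ge0$. Choose $\gamma$ so that, for $|p|\le2\gamma$, the Jacobian of the $x$-equation with respect to $x$ is within $\lambda/C_\lambda$ of $A_0(\mu)$.

Let $\theta$ be within $\delta=e^{-3\lambda t}$ of the true pair $(x(0),\mu)$, and let $e=x^\theta-x$. Then $|e|\le C\delta$ on $[0,T_0]$. Afterwards, as long as $|e|\le\gamma$,
\[
|\dot e-A_0(\mu)e|\le(\lambda/C_\lambda)|e|+L\delta .
\]
Variation of constants and Gronwall's lemma give $|e(s)|\le C\delta e^{2\lambda s}$. For large $t$ this is less than $\gamma$ on $[0,t]$, so $|e|\le Ce^{-\lambda t}$ on the whole interval. A window which starts before $t$ has length at most $2\sqrt t+1$. By (\ref{gron}),
\[
|y_i^\theta-y(t_i)|\le Ce^{-\lambda t+L(2\sqrt t+1)}\le\kappa_i\qquad(1\le t_i<t)
\]
for large $t$, since $1/\kappa_i$ is polynomially bounded. Thus $\theta$ votes only for admissible letters, and is not discarded before $t$.

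The surviving hypotheses therefore contain a ball of radius $\delta$. Each miss after the first window at least halves their measure. So the number of misses is at most $C+3(n-1+m)\lambda t/\ln2$, and it suffices to take $\lambda$ small.
\end{proof}

\begin{proof}[Proof of Proposition \ref{main}]
Let $S\ge2$ be an integer and $w$ a word with $Q(w)>0$. This includes all admissible words. The extensions $w'$ of $w$ with $Q(w')\ge Q(w)/S$ form a tree. It has at most $S$ pairwise incomparable nodes, hence at most $S$ maximal branches. We can therefore fix a list $\mathcal L_S(w)$ of at most $S$ infinite extensions of $w$ such that each such $w'$ is a prefix of one of them.

{\em The protocol.} A list size $S=S_j$ is assigned to the $j$-th window. The decoder reads the letters from a stored infinite word. At $t_i$ the encoder computes $s_i$. It stays silent if $t_i$ is not the start of a window and the stored word has $s_i$ in position $i$. Otherwise it selects the first element of $\mathcal L_S(s_0\cdots s_i)$ among those that agree longest with its forecast. It announces $s_i$ and the position of this element in the list by one pulse, placed at one of the instants
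\[
t_i+l\,(t_{i+1}-t_i)/(2S+1),\qquad l=1,\dots,2S .
\]
The selected element becomes the stored word. The decoder knows $s_i$ by time $t_{i+1}$, so it reproduces the input of the loop exactly.

{\em Counting pulses.} Let $t=J^2$, and let $w$ be the word of duration $t$ which is produced. Call a pulse with index $i$ {\em regular} if the next pulse, with index $i'$, is in the same window and no miss has index in $(i,i']$. There are at most $E(J)$ irregular pulses, where $E(J)$ is $J$ plus the largest possible number of misses before $t$. Note that $E(J)$ does not depend on the list sizes.

For a regular pulse the forecast is correct through $i'$, while the selected element is wrong at $i'$. Since that element agrees longest with the forecast, no element of the list begins with $s_0\cdots s_{i'}$. Hence $Q(s_0\cdots s_{i'})<Q(s_0\cdots s_i)/S$. It follows that
\begin{equation}\label{reg}
\sum_{\text{regular pulses before }t}\log S\le-\log Q(w).
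\end{equation}

{\em Counting trains.} At a regular pulse, the selected element is also the first among those that agree longest with $w$. So the train can be reconstructed, pulse after pulse, from $w$, a binary string marking the irregular pulses, and their list positions. Suppose the bound of Lemma \ref{count} holds with $\eps'$. Since $Q$ is a probability, at most $2^{(\max_{\cP'}H+\eps')t}$ words occur for $\mu\in\cP'$. Let $\Pi(J)$ be the largest possible number of pulses before $t$. If $S_j$ is nondecreasing, then
\begin{equation}\label{trains}
\log\mathcal N(t,\cP')\le\big(\max_{\cP'}H+\eps'\big)t+\Pi(J)+E(J)\log S_J .
\end{equation}
The counts are nondecreasing in $t$, so it is enough to estimate the rates along $t=J^2$.

(a) Take a convergent loop from Proposition \ref{stab}. Fix, once and for all, offsets for which Lemma \ref{count} holds with every rational $\eps'>0$. By Lemma \ref{miss}, $E(J)=o(J^2)$. Let $S_j$ increase to infinity so slowly that $E(J)\log S_J=o(J^2)$. The right-hand side of (\ref{reg}) is $O(J^2)$ and $\log S_j\to\infty$, so $\Pi(J)=o(J^2)$. Hence $R_{av}=0$, and (\ref{trains}) gives $R_{tot}(\cP')\le\max_{\cP'}H$. The train determines the input, so the reverse inequality follows from Proposition \ref{lower} below.

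(b) Assume $\eps\le1$, and take a constant $S$ with $\log S\ge4(\max_\cP H+1)/\eps$. Take $N_j$ constant, and so large that the loop is $\gamma$-accurate, Lemma \ref{count} applies with $\eps/4$, and Lemma \ref{miss} applies with $\eps/(8\log S)$. Fix offsets as in Lemma \ref{count}. For large $J$ we have $E(J)\log S\le\eps t/4$, and (\ref{reg}) allows at most $\eps t/4$ regular pulses. Thus $\Pi(J)\le\eps t/2$, and (\ref{trains}) completes the proof.
\end{proof}

\begin{remark}
The total rate in (a) is attained even if the sensor only supplies the bits $s_i=\sgn(y(t_i)-a_i-d_i)$, with $\sgn0=1$. Let the decoder guess the more probable next letter according to $Q$, and let the encoder send a pulse at $t_i$ when the guess is wrong. Each pulse at least halves $Q$, and the word determines the train. Lemma \ref{count} then gives the same $R_{tot}$, with $R_{av}\le H(\mu)$.
\end{remark}

The converse holds for any assignment of bounded inputs, even one that uses $\mu$ and $p_0$.

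\begin{proposition}\label{lower}
For $\mu\in\cP$ and $k',\eps>0$ there is $\gamma>0$ with the following property. Assign to each $p_0\in K$ an input $|u|\le k'$ for which $\limsup_{t\to\infty}|p(t)|<\gamma$. Then, for large $t$, these inputs have at least $2^{(H(\mu)-\eps)t}$ different restrictions to $[0,t)$. If the restriction is determined by a binary string of length $B(t,p_0)$, nondecreasing in $t$, then $\liminf_{t\to\infty}B(t,p_0)/t\ge H(\mu)-\eps$ for almost all $p_0\in K$.
\end{proposition}

\begin{proof}
We may assume $H=H(\mu)>0$. Write $\R^n=E^u\oplus E^c$, where $E^u$ is the spectral subspace of $A=A(\mu)$ for the eigenvalues with positive real part, and $E^c$ is the complementary one. Let $\Phi=e^{AT}|_{E^u}$, so that $|\det\Phi|=2^{HT}$. Fix $T\ge2n/\eps$ so large that
\[
\lambda:=1/\|\Phi^{-1}\|\ge4\max\{1,\|e^{AT}|_{E^c}\|\}.
\]
Choose $\gamma$ from Lemma \ref{lin} so that both components of the remainder $e(T)-e^{AT}e(0)$ have norm at most $\max\{|e^u(0)|,|e^c(0)|\}$.

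Consider two solutions with the same input which stay in the $\gamma$-ball. Let $e$ and $e_+$ be their differences at two instants $T$ apart. If $|e^c|\le|e^u|$, then
\begin{equation}\label{cone}
|\Phi^{-1}e_+^u|\ge\tfrac34|e^u|,\qquad|e_+^c|\le\tfrac\lambda2|e^u|\le|e^u_+| .
\end{equation}

Fix an integer $R$ and one input on $[0,t)$, $t>R$. Consider the solutions such that
\begin{equation}\label{box}
|p|\le R\ \text{ on }[0,R],\qquad|p|\le\gamma\ \text{ on }[R,t].
\end{equation}
Among them take those with a given value of $p^c(R)$, and let $X_j$ be the set of their values $p^u(R+jT)$. By induction, (\ref{cone}) applies to any two of them at every step. So $X_j$ is the image of $\Phi^{-1}X_{j+1}$ under a $2$-Lipschitz map, and $\vol X_j\le2^{n-HT}\vol X_{j+1}$. The last of these sets lies in a fixed ball, which gives $\vol X_0\le C_R2^{-(H-\eps/2)t}$. On the solutions (\ref{box}), the map $p(R)\mapsto p(0)$ is Lipschitz, uniformly in the input. By Fubini's theorem, their initial states form a set of measure at most $C_R2^{-(H-\eps/2)t}$.

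Let $K_R$ be the set of $p_0\in K$ whose assigned solution satisfies (\ref{box}) for all $t>R$. These sets cover $K$, so one of them has positive outer measure. This proves the first claim. There are at most $2\cdot2^{(H-\eps)t}$ strings of length at most $(H-\eps)t$. Hence the points of $K_R$ with $B(t,p_0)\le(H-\eps)t$ form a set of outer measure at most $2C_R2^{-\eps t/2}$. The Borel--Cantelli lemma along the integers proves the second claim.
\end{proof}

\section{Controller without timing information}\label{s5}

The decoder of Section \ref{s4} learns something from the arrival time of each pulse. For analytic systems this can be avoided at no cost in rate, because the forecasts can be made eventually exact.

\begin{proposition}\label{analytic}
In addition to the assumptions of Section \ref{s2}, let $F,G,q,b$ be real-analytic in all their arguments. There are an encoder and a decoder, with $u(t)\in\{\pm k\}$, which communicate by packets of bits as follows. Each packet is a word of a prefix code. The code and the transmission time are determined by the earlier packets, and the transmissions have a positive dwell time. For every $(p_0,\mu)\in K\times\cP$, $p(t)\to0$ and the number $B(t)$ of bits sent in $[0,t)$ satisfies
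\[
\limsup_{t\to\infty}B(t)/t\le H(\mu).
\]
For each $\mu$, $B(t)/t\to H(\mu)$ for almost all $p_0\in K$.
\end{proposition}

\begin{proof}
Take the loop, the offsets and $Q$ used for Proposition \ref{main}(a). There is a nonincreasing function $\beta\to0$ such that $|p(t)|\le\beta(t)$ along all solutions generated by admissible letters.

{\em Step 1: effect of a wrong forecast.} Let $\tau,\Delta\ge1$ be integers. Suppose a word of duration $\tau+\Delta$ is admissible for $(\hat p_0,\hat\mu)$, and its prefix of duration $\tau$ is admissible for $(p_0,\mu)$. We claim that the solution of the model which it generates from $(p_0,\mu)$ satisfies
\begin{equation}\label{safe}
|p(t)|\le C_2\,\beta(\tau-1)(1+\Delta)e^{L\Delta},\qquad\tau\le t\le\tau+\Delta,
\end{equation}
with a fixed constant $C_2$. Indeed,
\begin{equation}\label{aff}
\big|\dot p-g(0,\mu)(u-u^*(\mu))\big|\le L|p|,
\end{equation}
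and likewise for $(\hat p,\hat\mu)$. Write $\beta=\beta(\tau-1)$. By the last component of (\ref{aff}), $|\int_I(u-u^*)|\le(2+L|I|)\beta/b_0$ on any interval $I$ on which the solution is bounded by $\beta$. Applied to both solutions on $[\tau-1,\tau]$, this gives $|u^*(\mu)-u^*(\hat\mu)|\le C\beta$. Applied to $\hat p$ on $[\tau,t]$, it then gives $|\int_\tau^t(u-u^*(\mu))|\le C(1+\Delta)\beta$. Now (\ref{safe}) follows from (\ref{aff}) and Gronwall's lemma.

Take $r_0\in(0,\eps_0]$ such that $K$ contains the closed ball of radius $r_0$. Since $\beta\to0$, there are integers $t^*\le\tau_1<\tau_2<\cdots$, with $\Delta_j=\tau_{j+1}-\tau_j\to\infty$ and $\Delta_j/\tau_j\to0$, for which the right-hand side of (\ref{safe}) at $(\tau_j,\Delta_j)$ is at most $r_0$. On that ball the model coincides with (\ref{sys}).

{\em Step 2: the protocol.} The operation is divided into runs, each with its own clock and word. In a run, the letters with $t_i<\tau_1$ are obtained by exact comparisons and sent one at a time. At $\tau_j$ the encoder proceeds as follows.

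If $j\ge2$ and $y$ differed from its prediction on $[\tau_{j-1},\tau_j]$, a new run starts at once. This is signaled by a flag bit, sent together with the first letter of the new run.

Otherwise the encoder selects, by a fixed rule, a pair in $K\times\cP$ which reproduces all the output measured since the start of the first run, under the input actually applied. The true pair is one such. It simulates the loop for the selected pair on $[\tau_j,\tau_{j+1}]$, with exact comparisons. This gives a prediction of $y$ and extends the current word $w$ to a word $w'$ of duration $\tau_{j+1}$. The encoder sends the opposite flag bit, and then $w'$ in a prefix code with lengths $\lceil\log(Q(w)/Q(w'))\rceil$. Such a code exists by Kraft's inequality. The decoder applies the input given by $w'$ until $\tau_{j+1}$.

We claim that each run starts in $K$, and that at each $\tau_j$ without a restart the word is admissible for the initial state of the run and the true parameter. Argue by induction on the transmissions, for all true pairs simultaneously. The selected pair would have produced the same measurements and messages, so the induction hypothesis applies to it as well. Hence $w'$ is admissible for it, $Q(w')>0$, and (\ref{safe}) gives $|p|\le r_0$ on $[\tau_j,\tau_{j+1}]$. If the prediction is correct, $w'$ is also admissible for the true system. If not, the next run starts in the ball of radius $r_0$. This proves the claim. By Lemma \ref{relay}(ii) it also follows that $\zeta$ satisfies, on the whole time axis, the hypothesis of Lemma \ref{relay}(i).

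{\em Step 3: there are finitely many runs.} Fix the true solution, and measure time from the start of the first run. For $\theta=(x_0,\nu)$ in the open set
\[
O=\{V(x_0)<c_0+c',\ \dist(\nu,\cP)<\eta\}\supset K_x\times\cP,
\]
let $x^\theta$ solve $\dot x=F(x,\nu)+G(x,\nu)\zeta(t)$ from $x_0$. By Lemma \ref{relay}(i) it exists for all time. Let $y^\theta$ be the output coordinate of $(x^\theta,\zeta)$, and set
\[
\Psi_t(\theta)=\Big(y(t)-y^\theta(t),\ \ \zeta(t)-\zeta(0)-\int_0^t\big[q(x^\theta,\zeta,\nu)+b(x^\theta,\zeta,\nu)u\big]\,ds\Big).
\]
By analytic dependence on initial values and parameters, each $\Psi_t$ is analytic on $O$. Since $y$ determines $\zeta$, a pair in $K\times\cP$ reproduces $y$ on $[0,t]$, $t>0$, if and only if its initial value of $\zeta$ is $\zeta(0)$ and $\Psi_s(\theta)=0$ for all $s\le t$.

By Frisch's theorem \cite{frisch}, the ring of germs of real-analytic functions along a compact cube is Noetherian. Cover $K_x\times\cP$ by finitely many compact cubes contained in $O$. On each cube, the ideal generated by the components of all the $\Psi_t$ is generated by finitely many of them. So there is $t^\sharp$ such that, for $\theta\in K_x\times\cP$, the vanishing of $\Psi_t(\theta)$ for $t\le t^\sharp$ implies its vanishing for all $t$.

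A pair selected after $t^\sharp$ therefore reproduces $y$ forever under the actual input. Until the next transmission, the actual input is the simulated one, so the prediction is correct. Since each run lasts at least $\tau_1$, there is a last run.

{\em Step 4: the rate.} In the last run all the letters are admissible, so $p(t)\to0$. The logarithms in the code lengths telescope. Thus the number of bits sent before the instant $\tau_{j+1}$ of that run is at most $C+2j-\log Q(w)$, where $w$ is its word of duration $\tau_{j+1}$ and $C$ depends on the solution. Since $j/\tau_j\to0$ and $\tau_{j+1}/\tau_j\to1$, Lemma \ref{count} gives the upper bound. Proposition \ref{lower} gives the last assertion.
\end{proof}

\section{Applications}\label{s6}

\subsection{Output feedback with any relative degree}

For $r\ge2$, consider the system with $C^1$ data
\begin{equation}\label{nf}
\begin{array}{l}
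\dot z=f_0(z,\xi_1,\mu),\qquad\dot\xi_i=\xi_{i+1}\quad(1\le i<r),\\[1mm]
\dot\xi_r=\bar q(z,\xi,\mu)+\bar b(z,\xi,\mu)u,\qquad y=\xi_1,
\end{array}
\end{equation}
where $\bar b\ge b_0>0$. Assume that a $C^1$, proper, positive definite function $V_0$ satisfies $\frac{\partial V_0}{\partial z}f_0(z,0,\mu)<0$ for all $z\ne0$ and $\mu\in\cP$. For this normal form, the controller of \cite[Section 6.1]{dp} needs a combination of $\xi_1,\dots,\xi_r$. Here $\xi_1$ is enough.

\begin{proposition}\label{rdeg}
For every compact set $K$ with the origin in its interior, the conclusions of Propositions \ref{main} and \ref{lower} hold for (\ref{nf}), with $y=\xi_1$ as the only measurement. If the data are real-analytic, so do those of Proposition \ref{analytic}.
\end{proposition}

\begin{proof}
For $\lambda\ge1$, let $\zeta=(d/dt+\lambda)^{r-1}y$ and $x=(z,\xi_1,\dots,\xi_{r-1})$. This linear change of coordinates puts (\ref{nf}) in the form (\ref{sys}) and leaves $H$ unchanged. The output is a coordinate of $p$ and determines $\zeta$.

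We check the ULP. Let $\chi_i=\xi_i/\lambda^{i-1}$ for $i<r$. When $\zeta=0$ we have $\dot\chi=\lambda\Lambda\chi$, where $\Lambda$ is the companion matrix of $(s+1)^{r-1}$. Choose an inner product with $\langle\chi,\Lambda\chi\rangle\le-\|\chi\|^2/2$, and set $V=V_0(z)+\|\chi\|$. There is $c\ge1$, independent of $\lambda$, with $V\le c$ on $K$. On $\{V\le c+1\}$, the pair $(z,\xi_1)$ lies in a compact set independent of $\lambda$. Hence
\[
V'(x;F(x,\mu))\le\max_{\nu\in\cP}\frac{\partial V_0}{\partial z}f_0(z,0,\nu)+(C-\lambda/2)\|\chi\|
\]
with $C$ independent of $\lambda$. The ULP holds for $\lambda>2C$.

It remains to replace the loop of Proposition \ref{stab}. Divide $[j,j+1)$ into periods of length $h=1/N_j$, and fix an integer $\bar y\ge\max_D|y|$. In the period starting at $\tau$, perform $r$ sweeps, starting at $\tau+lh/r$, $l=0,\dots,r-1$. A sweep compares $y$ with all the multiples of $h^r$ in $[-\bar y,\bar y]$, with widths $h^r$, at equally spaced instants spanning less than $h^r/r$. The polynomial bounds required of a comparison loop hold.

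While $p\in D$, $y$ varies by at most $Mh^r$ during a sweep. So the number of letters $+1$ determines $y(\tau+lh/r)$ within $Ch^r$. Since $y^{(r)}$ is bounded, $y$ differs by at most $Ch^r$ on the period from its Taylor polynomial of degree $r-1$ at $\tau$. The polynomial which interpolates the $r$ estimates therefore gives $y^{(i)}(\tau)$ within $Ch^{r-i}$ for $i<r$. This yields an estimate $\hat\zeta$ with $|\hat\zeta-\zeta(\tau)|\le Ch$.

Apply $u=-k\sgn\hat\zeta$ during the next period, and $u=k$ in the very first one. For large $N_0$, (\ref{sign}) holds with $\eps(t)=(C+2M+1)h\le\eps_0$, where $h$ is the length of the preceding period ($h=1/N_0$ in the first one). By Lemma \ref{relay}, the loop is convergent if $N_j\to\infty$, and $\gamma$-accurate if $N_j$ is a large constant. The proofs in Sections \ref{s4} and \ref{s5} now apply unchanged.
\end{proof}

\begin{remark}
These encoders differentiate the noise-free output in order to make their forecasts. The variant in the remark of Section \ref{s4} does not. It attains the optimal total rate for (\ref{nf}) from the one-bit comparisons alone.
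\end{remark}

\subsection{An example}

Let $\mu\in[-1,1]^2$ and
\[
\dot x=-x^3+x\zeta,\qquad\dot\zeta=\mu_1\zeta+\mu_2+x^2+u,\qquad y=\zeta .
\]
The ULP holds with $V=x^2$ and any $c\ge1$. Here $A(\mu)=\operatorname{diag}(0,\mu_1)$, and the linearization is neither stabilizable nor detectable.

Take $\mu_2=1/2$ and an input with values in $\{0,\pm k\}$, $k\ge1$. If $|p|\le\gamma\le1/8$, then $|\dot\zeta|\ge1/4$, so the input cannot stay constant for longer than $8\gamma$. A ternary scheme which transmits every switching, like that of \cite{dp}, thus needs $R_{av}\ge1/(8\gamma)$ to keep the state in the $\gamma$-ball. In contrast, Proposition \ref{main} gives convergence to the origin with $R_{av}=0$. Proposition \ref{analytic} gives convergence with an average of at most $\max\{\mu_1,0\}/\ln2$ bits per unit time and no timing information.

\section{Conclusion}

For $C^1$ minimum-phase systems with a constant unknown parameter, and in the absence of noise and delay, binary output feedback achieves semi-global convergence at exactly the rate $H(\mu)$ of the true linearization. In general our scheme conveys this information through the timing of rare pulses. For analytic systems, scheduled packets suffice. We leave open whether they suffice for all $C^1$ systems, and what peak rate is needed during the transient.

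\end{document}
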